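\documentclass[aps,prd,onecolumn,nofootinbib,floatfix]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\kh}{\hat k}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Counting the modes of a marginal Metropolis test at fixed correlation length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Metropolis test on a few long-wavelength variables can keep a finite acceptance rate at volumes $V$ where the full test of a generative sampler fails. We determine how many of the lowest Fourier modes such a test can include. The target and the sampler are fixed, $\Z_2$-symmetric, smooth and rapidly mixing lattice fields. This class contains $\phi^4$ theory throughout its symmetric phase, in any dimension $d$. Let $\theta$ be the smallest value of $(r-1)d+2s$ for which their connected $r$-point functions differ at order $s$ in the momenta. For $d<\theta<\infty$, the limiting acceptance rate falls from one to zero when the number of modes passes $V^{1-d/\theta}$, and we compute the crossover exactly. For a $\phi^4$ target, the log density ratio in the crossover is asymptotically an explicit polynomial with finitely many coefficients. Two consequences for the symmetric phase follow. The lowest $n$ modes approach the Gaussian distribution with the same covariance in total variation if and only if $n=o(V^{2/3})$. For every $\epsilon>0$, a fixed linear filter of independent non-Gaussian noise, tuned to finitely many numbers, reproduces the joint distribution of the lowest $V^{1-\epsilon}$ modes in total variation. The results are asymptotic at fixed correlation length and do not cover the critical point.
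\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Generative samplers for lattice field theory can be made exact by an independence Metropolis test~\cite{Albergo}, but the overlap of a fixed local model with its target decays exponentially with the volume $V$~\cite{Abbott}. Iso and Wang~\cite{IW} proposed to separate this loss by scale. They compare the two distributions after discarding the Fourier modes above a cutoff $\Lambda$, and they replace the full test by a marginal test on a few collective variables. They compute the dependence on $\Lambda$ in the free field. In $\phi^4$ theory they test one or two variables and assess the nonzero modes through a Gaussian proxy built from the propagator.

Between a test on a few modes and a test on all of them, the number $n$ of modes can grow as a power of $V$. The usual limit theorems do not reach this range. Central and local limit theorems for lattice fields concern finitely many averages or weak topologies~\cite{Newman,DT,Peligrad,Coppini}, and the entropic Edgeworth expansion of Ref.~\cite{BCG13} holds in fixed dimension. An acceptance rate instead depends on the joint density of all $n$ modes. For independent sites, Bubeck and Ganguly~\cite[Theorem~3]{BG} bound the relative entropy between an $n$-dimensional projection and a Gaussian; their bound is at best of order $n^2/V$. Sharp crossovers and hierarchies of thresholds are known for Wishart matrices~\cite{RR,CW}, and a threshold in the number of low modes has been found for a detection problem in Gaussian fields~\cite{Arrow}. The coupling between Fourier modes in $\phi^4$ theory has been studied numerically~\cite{Bhat}.

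We ask two questions about this intermediate range:
\begin{enumerate}[label=(\arabic*),leftmargin=2em]
\item How many modes can be tested before the acceptance rate collapses, and which property of the sampler sets this number?
\item How much must be known about the target to evaluate the density ratio of that many modes, or to make the test unnecessary?
\end{enumerate}
We answer both as $V\to\infty$ for a fixed target and a fixed sampler that are $\Z_2$ symmetric, smooth and rapidly mixing. We call such fields regular. They include $\phi^4$ theory at every coupling in the symmetric phase, and diffusion samplers with Lipschitz drifts of finite range.

The answer to the first question is a single integer $\theta$, read off from the low-momentum expansions of the connected correlation functions. If the susceptibilities agree and $\theta$ is finite, the marginal log weight becomes Gaussian with variance $AV\Lambda^\theta$, for an explicit $A$, as long as this variance stays bounded. The threshold is therefore $n\asymp V^{1-d/\theta}$. For a $\phi^4$ target and a Gaussian sampler with the exact propagator, it is $V^{2/3}$ in every dimension. For better samplers it lies where neither marginal is close to its Gaussian approximation.

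For the second question, finitely many numbers suffice. At the threshold, the log density ratio for a $\phi^4$ target is a Wick polynomial in the low-pass field, up to a constant and a vanishing error. By matching finitely many Taylor coefficients, a linear sampler of finite range moves the threshold beyond $V^{1-\epsilon}$ for any prescribed $\epsilon>0$.

The proofs use the cumulant expansion of $\E[\phi_xF]$~\cite{Barbour,EKS}, Ornstein--Uhlenbeck interpolation~\cite{Barron} and Hellinger transforms~\cite{LeCam}. Matching low-momentum coefficients is the idea behind Symanzik improvement~\cite{Symanzik}, and higher-order moment matching is familiar in high-dimensional statistics~\cite{Zhilova}. The new step is to turn the cumulant expansion into an equation for the score of the low modes that is accurate to any power of $\Lambda$, uniformly in $V$. Subtracting the equations of two fields compares their marginals directly, with no small coupling constant.

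Section~\ref{sec:fields} defines the class of fields and the exponent $\theta$. Section~\ref{sec:modes} gives the general results, and Sec.~\ref{sec:phi4} applies them to $\phi^4$ theory. Their scope is discussed in Sec.~\ref{sec:discussion}, and Sec.~\ref{sec:concl} summarizes them. The propositions are proved in Appendix~\ref{app:deriv}.

\section{Fields at fixed correlation length}\label{sec:fields}

\subsection{Marginal test on the low modes}

Let $p$ and $q$ be the densities of the target and the sampler for a real field on the torus $(\Z/L\Z)^d$, with $d\ge1$ and $V=L^d$. Let $P$ be the orthogonal projection onto the space $E$ of real fields with momenta $\kh\le\Lambda$, where $\kh^2=\sum_\mu4\sin^2(k_\mu/2)$. We write
\[
X=P\phi,\qquad n=\dim E,\qquad \eta=n/V,\qquad \ell=\log(p_\Lambda/q_\Lambda),
\]
where $p_\Lambda$ and $q_\Lambda$ are the densities of $X$. For $1/L\le\Lambda\le1$ we have $\eta\asymp\Lambda^d$.

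The marginal test accepts a proposal $X'\sim q_\Lambda$ with probability $\min[1,e^{\ell(X')-\ell(X)}]$. With $X\sim p_\Lambda$, its mean acceptance rate is~\cite{IW}
\begin{equation}\label{eq:alpha}
\alpha(\Lambda)=1-\TV(p_\Lambda\otimes q_\Lambda,\ q_\Lambda\otimes p_\Lambda),
\end{equation}
where $\TV(f,g)=\frac12\int|f-g|$. By data processing, $\alpha(\Lambda)$ is nonincreasing in $\Lambda$ and $\TV(p_\Lambda,q_\Lambda)$ is nondecreasing.

\subsection{Regular fields}

Consider smooth positive densities $\mu$, one for each large $L$ divisible by a fixed period $b$. We assume that they are invariant under $\phi\to-\phi$ and under translations by $b\Z^d$. Write $|v|$ for the Euclidean norm, $\partial_v$ for the derivative along $v$, and $B_R\subset B_{2R}$ for concentric cubes of radii $R$ and $2R$. The field is \emph{regular} if the following bounds hold for all $j,m,N$, with constants independent of $L$.
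\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item \emph{Moments:} $\E|\phi_x|^m\le C_m$.
\item \emph{Smoothness:} $\|\partial_v^j\mu/\mu\|_{L^m(\mu)}\le C_{j,m}|v|^j$ for every vector $v$.
\item \emph{Mixing:} there are numbers $m_\infty(y_1,\dots,y_j)$, $y_i\in\Z^d$, such that for $1\le R\le L/8$, every cube $B_R$ and $y_1,\dots,y_j\in B_R$,
\[
\E\Big|\E\big[\phi_{y_1}\cdots\phi_{y_j}\,\big|\,\phi_z,\ z\notin B_{2R}\big]-m_\infty(y_1,\dots,y_j)\Big|\le C_{j,N}R^{-N}.
\]
\end{enumerate}
Let $U_r(x_1,\dots,x_r)$ be the cumulants on the torus, and $U_r^\infty$ those formed from the moments $m_\infty$. The conditions imply (Appendix~\ref{app:regular}) that the covariance matrix is bounded below by a positive constant and that, for every $N$,
\begin{equation}\label{eq:decay}
U_r=O\big((1+\operatorname{diam}\{x_i\})^{-N}\big),\qquad
U_r-U_r^\infty=O(L^{-N})\ \text{ on cubes of radius }L/8.
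\end{equation}
A centered, translation-invariant Gaussian field with these two properties will also be called regular. The proofs do not need (R3) in that case.

Our main example is $p\propto e^{-S}$ with
\begin{equation}\label{eq:action}
S=\sum_x\Big[-2\kappa\sum_\mu\phi_x\phi_{x+\hat\mu}+\phi_x^2+\lambda(\phi_x^2-1)^2\Big],\qquad\lambda>0.
\end{equation}
By the symmetric phase we mean $0<\kappa<\kappa_c$, where $\kappa_c$ is the supremum of the couplings at which the infinite-volume state with free boundary conditions has finite susceptibility. This is also the onset of spontaneous magnetization~\cite{ABF}.

\begin{proposition}[Regular fields]\label{prop:regular}
The following fields are regular, with an exponential rate in (R3).
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The theory~\eqref{eq:action} at any point of the symmetric phase.
\item The output of a fixed number of Euler--Maruyama steps with nonzero white noise, started from white noise or from a massive nearest-neighbor free field. The drifts are assumed odd and $b\Z^d$-equivariant, and each component is a fixed Lipschitz function of the field within a fixed distance.
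\end{enumerate}
\end{proposition}

\subsection{Matching exponent}

A bar denotes the average of a cumulant over simultaneous translations of its arguments. For $k_1+\dots+k_r=0$ define
\[
u_r(\bk)=\sum_{x_2,\dots,x_r\in\Z^d}\bar U_r^\infty(0,x_2,\dots,x_r)\,e^{-i(k_2\cdot x_2+\dots+k_r\cdot x_r)}.
\]
These functions are smooth and symmetric, and they vanish for odd $r$. The propagator is $u_2$, and $\chi=u_2^p(0)$ is the susceptibility of the target.

Let $\delta u_{r,s}$ be the homogeneous term of degree $s$ in the Taylor series of $u_r^p-u_r^q$ at $\bk=0$. We give it the \emph{weight} $(r-1)d+2s$. The \emph{matching exponent} is the lowest weight that occurs,
\begin{equation}\label{eq:theta}
\theta=\min\{(r-1)d+2s:\ \delta u_{r,s}\not\equiv0\},
\end{equation}
with $\theta=\infty$ if all terms vanish. For finite $\theta$ set
\begin{equation}\label{eq:A}
A=\sum_{(r-1)d+2s=\theta}\frac1{r!\,\chi^r}\int_{|k_1|,\dots,|k_r|\le1}|\delta u_{r,s}(\bk)|^2\prod_{i=2}^r\frac{d^dk_i}{(2\pi)^d}\ >0,
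\end{equation}
where $k_1=-k_2-\dots-k_r$.

We have $\theta\ge d$, with equality exactly when the susceptibilities differ. For the fields of Proposition~\ref{prop:regular} the cumulants decay exponentially, so the $u_r$ are analytic. For two such fields, $\theta$ is finite unless all averaged infinite-volume cumulants agree.

\section{Number of testable modes}\label{sec:modes}

\subsection{Acceptance rate}

In all limits, $L\to\infty$ through common multiples of the two periods, and $\Lambda$ may depend on $L$. The standard normal distribution function is $\Phi_{\rm N}$.

\begin{proposition}[Threshold and crossover]\label{prop:main}
Let $p$ and $q$ be regular.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $d<\theta<\infty$ and $AV\Lambda^\theta\to\sigma^2\in[0,\infty]$, then
\begin{equation}\label{eq:crossover}
\alpha(\Lambda)\to2\Phi_{\rm N}(-\sigma/\sqrt2),\qquad
\TV(p_\Lambda,q_\Lambda)\to1-2\Phi_{\rm N}(-\sigma/2).
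\end{equation}
For finite $\sigma$, the law of $\ell$ converges to $\mathcal N(\sigma^2/2,\sigma^2)$ under $p$ and to $\mathcal N(-\sigma^2/2,\sigma^2)$ under $q$.
\item If $\theta=d$, then $\alpha(\Lambda)\to0$ whenever $n\to\infty$.
\item If $\theta=\infty$, then $\TV(p_\Lambda,q_\Lambda)\to0$ whenever $n\le V^{1-\epsilon}$ for a fixed $\epsilon>0$.
\end{enumerate}
\end{proposition}

The proof is in Appendices~\ref{app:mean}--\ref{app:limit}. The exponent can be understood by counting cells. The low-pass field has about $n$ cells of side $1/\Lambda$. In each cell the term $\delta u_{r,s}$ changes a standardized cumulant by about $\Lambda^{s+(r-2)d/2}$, and the squares of these changes add up to $V\Lambda^{(r-1)d+2s}$. The term $r=2$ reproduces the free-field sum of Ref.~\cite{IW}, which is half the sum of the squared relative errors of the mode variances. The terms $r\ge4$ cannot be seen in the propagator.

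In case (i) the threshold is $n_*=V^{1-d/\theta}$ (Table~\ref{tab:exponents}). For $n\ll n_*$ the sampler already has asymptotically the correct joint distribution of the tested modes, so the test is unnecessary. For $n\gg n_*$ it rejects almost every proposal.

\begin{table}[t]
\centering
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lcccc}
\toprule
mismatch of lowest weight & $(r,s)$ & $\theta$ & $n_*$, $d=2$ & $n_*$, $d=4$\\
\midrule
susceptibility & $(2,0)$ & $d$ & $O(1)$ & $O(1)$\\
$k^2$ term of the propagator & $(2,2)$ & $d+4$ & $V^{2/3}$ & $V^{1/2}$\\
$u_4(0)$ & $(4,0)$ & $3d$ & $V^{2/3}$ & $V^{2/3}$\\
$k^2$ term of $u_4$ & $(4,2)$ & $3d+4$ & $V^{4/5}$ & $V^{3/4}$\\
$u_6(0)$ & $(6,0)$ & $5d$ & $V^{4/5}$ & $V^{4/5}$\\
\bottomrule
\end{tabular}
\caption{Order of the largest number of modes for which the acceptance rate stays bounded away from zero, for several leading mismatches.}
\label{tab:exponents}
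\end{table}

\subsection{Density ratio}

The test needs $\ell$ as input, and the estimation of joint densities was a limitation in Ref.~\cite{IW} already for two variables. At the threshold, $\ell$ has a closed asymptotic form. With $\hat X_k=V^{-1/2}\sum_xe^{-ik\cdot x}X_x$, define
\begin{equation}\label{eq:Y}
Y(X)=\sum_{(r-1)d+2s=\theta}\frac{V^{1-r/2}}{r!\,\chi^r}\sum_{\substack{k_1+\dots+k_r=0\\ \kh_i\le\Lambda}}\overline{\delta u_{r,s}(\bk)}\ {:}\hat X_{k_1}\cdots\hat X_{k_r}{:}\,.
\end{equation}
Here the line denotes complex conjugation, and Wick ordering refers to the Gaussian distribution on $E$ with variance $\chi$ in every direction.

\begin{proposition}[Density ratio]\label{prop:ratio}
In Proposition~\ref{prop:main}(i), let $0<\sigma<\infty$. Suppose that $p$ satisfies a Poincar\'e inequality $\Var_pF\le C\,\E_p|\nabla F|^2$ with $C$ independent of $L$. Then there are constants $c_L$ such that $\ell-Y-c_L\to0$ in probability under both $p$ and $q$.
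\end{proposition}

The constant cancels in the test. Bauerschmidt and Dagallier~\cite[Example~3.1]{BD} proved that lattice $\phi^4$ theory satisfies a uniform log-Sobolev inequality, and hence a uniform Poincar\'e inequality, whenever its susceptibility is bounded over tori. The proposition therefore applies throughout the symmetric phase.

\subsection{Effective sample size}\label{sec:ess}

For finite $\sigma$, Proposition~\ref{prop:main}(i) also determines the measured effective sample size of $N$ independent marginal weights $w_i=e^{\ell(X_i)}$. The fraction $(\sum_iw_i)^2/(N\sum_iw_i^2)$ tends to $e^{-\sigma^2}$ when $L\to\infty$ first and $N\to\infty$ second. For the overlap flow $D_2(\Lambda)=\log\E_qe^{2\ell}$ of Ref.~\cite{IW}, Fatou's lemma gives $\liminf D_2(\Lambda)\ge\sigma^2$.

This inequality can be strict. Take the target~\eqref{eq:action} in the symmetric phase, and let $q$ have independent sites with density proportional to $e^{-\lambda'\phi^4+c\phi^2}$. Choose $\lambda'>2\lambda$, and tune $c$ so that the variance is $\chi$. This sampler is regular and has $\theta>d$. For the magnetization $M=V^{-1}\sum_x\phi_x$, at fixed $V$ and as $m\to\infty$,
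\[
\log q(M>m)\le-[\lambda'+o(1)]Vm^4,\qquad
\log p(M>m)\ge-[\lambda+o(1)]Vm^4.
\]
The first bound uses $\sum_x\phi_x^4\ge VM^4$, and the second restricts all sites to $(m,m+1)$. Since $e^{D_2(0)}\ge p(M>m)^2/q(M>m)$, the overlap flow is infinite at every cutoff and volume. Nevertheless $\alpha\to1$ for $n\ll n_*$. With interactions, $D_2(\Lambda)$ can thus be governed by rare fields that have no effect on the acceptance rate. A similar sensitivity to tails occurs in the R\'enyi central limit theorem~\cite{BCG19}.

\section{Samplers for \texorpdfstring{$\phi^4$}{phi4} theory}\label{sec:phi4}

In this section $p$ is the theory~\eqref{eq:action} at a fixed point of the symmetric phase. The proofs are in Appendix~\ref{app:samplers}.

\subsection{Gaussian samplers}

Let $g=u_4^p(0)/\chi^2$. Let $c_d$ be the probability that the sum of three independent uniform points of the unit ball in $\mathbb R^d$ lies in that ball. For example, $c_1=2/3$ and $c_2=1-16/(3\pi^2)$.

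\begin{proposition}[Gaussian threshold]\label{prop:gauss}
We have $g<0$, so every regular Gaussian sampler has $\theta\le3d$. Let $q$ be the centered Gaussian field with the same covariance as $p$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $c_dg^2n^3/(24V^2)\to\sigma^2\in[0,\infty]$, then Eq.~\eqref{eq:crossover} holds. In particular, $\TV(p_\Lambda,q_\Lambda)\to0$ if and only if $n=o(V^{2/3})$.
\item Whenever $n\to\infty$ and $n/V\to0$,
\begin{equation}\label{eq:KL}
\KL(p_\Lambda\|q_\Lambda)=\Big[\frac{c_d\,g^2}{48}+o(1)\Big]\frac{n^3}{V^2}.
\end{equation}
\end{enumerate}
\end{proposition}

Part (ii) holds beyond the crossover. It includes the limit in which $V\to\infty$ first and $\Lambda\to0$ second, where the relative entropy per site is proportional to $\Lambda^{3d}$. For any other centered Gaussian sampler $q'$ we have $\KL(p_\Lambda\|q'_\Lambda)=\KL(p_\Lambda\|q_\Lambda)+\KL(q_\Lambda\|q'_\Lambda)$, because $\log(q_\Lambda/q'_\Lambda)$ is quadratic. Equation~\eqref{eq:KL} is therefore the part of the relative entropy that a Gaussian proxy misses.

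For the sampler $q$, Eq.~\eqref{eq:Y} reduces to
\[
Y=\frac{g}{24\chi^2}\sum_x\big(X_x^4-6\chi\eta X_x^2\big)+\text{const}.
\]
The asymptotic density ratio of order $V^{2/3}$ modes is thus fixed by the two numbers $\chi$ and $g$. In $d=2$, a regular Gaussian sampler with the correct susceptibility already has $\theta=6$. Correcting the rest of its propagator can reduce $A$ but does not change the exponent.

\subsection{Linear samplers}

Exceeding $V^{2/3}$ does not require a nonlinear map. Consider
\begin{equation}\label{eq:linear}
\phi_x=\frac{\sqrt\chi}{2}\,\zeta'_x+\sum_ya_0(x-y)\,\zeta_y+\sum_{i=1}^{i_0}\ \sum_{y\in b\Z^d/L\Z^d}a_i(x-y)\,z_{i,y}.
\end{equation}
The filters $a_i$ have finite support, and $\zeta,\zeta'$ are standard white noises. Each source $z_{i,y}$ is symmetric and takes finitely many values, with a law that depends only on $i$. All these variables are independent.

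\begin{proposition}[Linear samplers]\label{prop:linear}
For every $\epsilon>0$ there is a sampler~\eqref{eq:linear}, with period, filters and source laws independent of $L$, such that $\TV(p_\Lambda,q_\Lambda)\to0$ and $\alpha(\Lambda)\to1$ whenever $n\le V^{1-\epsilon}$. It is constructed from finitely many Taylor coefficients of the functions $u_r^p$.
\end{proposition}

The sources are placed on a sparse sublattice so that each one represents a large block. Their standardized cumulants are then small, and can be prescribed independently of one another with either sign.

\section{Discussion}\label{sec:discussion}

\subsection{Implications for sampler design}

The number of modes that a sampler reproduces jointly is set by its low-momentum Taylor coefficients, taken in order of increasing weight. The susceptibility comes first. In $d=4$ the $k^2$ term of the propagator comes next, while in $d=2$ that term and $u_4(0)$ have the same weight. A reduction of the leading mismatch increases the number of testable modes by a constant factor. Removing it changes the power of $V$. This suggests reporting the zero-momentum four-point function alongside the propagator when a sampler is assessed by scale.

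\subsection{Scope of the results}

The constants in our estimates depend on the two fields, and we have no uniform control as $\kappa\to\kappa_c$. The cutoff tends to zero at fixed correlation length $\xi$. The results therefore describe neither the near-critical runs of Ref.~\cite{IW}, where $\xi$ is comparable to $L$, nor the range $1/\xi\ll\Lambda\ll1$ studied there in the free field. The broken phase is also excluded.

The matching of Taylor coefficients is assumed to be exact, and we do not bound the cost of measuring them. The modes above the cutoff can remain inaccurate; for the sampler~\eqref{eq:linear} nothing is claimed about them. Finally, we prove no upper bound on $D_2(\Lambda)$. Section~\ref{sec:ess} shows that none holds for all regular fields, and we leave open whether $D_2(\Lambda)\to\sigma^2$ for the Gaussian sampler of Proposition~\ref{prop:gauss}.

\section{Conclusions}\label{sec:concl}

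For regular fields with equal susceptibilities and finite matching exponent $\theta$, the marginal test can include of order $V^{1-d/\theta}$ of the lowest modes and no more. Its limiting acceptance rate is an explicit function of $V\Lambda^\theta$. This answers the first question.

For $\phi^4$ theory in the symmetric phase, finitely many low-momentum coefficients answer the second. They determine the density ratio at the threshold. They also specify samplers whose lowest $V^{1-\epsilon}$ modes asymptotically need no correction, whereas regular Gaussian samplers stop at $V^{2/3}$.

\appendix

\section{Derivations}\label{app:deriv}

Constants $C$ and $c$ may depend on the fields and on fixed orders and exponents. They do not depend on $L$, $\Lambda$, lattice sites or the interpolation time $t$ introduced below. Bounds written with an exponent $N$ hold for every $N$.

\subsection{Regularity}\label{app:regular}

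\paragraph{Consequences of the definition.} For $|v|=1$, integration by parts and (R2) give
\[
1=\big|\E[\langle v,\phi\rangle\,\partial_v\mu/\mu]\big|\le C\|\langle v,\phi\rangle\|_2,
\]
so the covariance is bounded below.

By (R1) and H\"older's inequality, (R3) also holds in $L^2$. Hence, for a monomial $Q$ of bounded degree in the sites of $B_R$ and a function $F$ of the sites outside $B_{2R}$,
\begin{equation}\label{eq:factor}
|\E[QF]-\E Q\,\E F|\le CR^{-N}\|F\|_2.
\end{equation}
Take $r$ sites with $D=\max_i|x_i-x_1|_\infty$ large, and put $R=\lfloor2^{-r-2}D\rfloor$. One of the annuli $B_{2^{i+1}R}\setminus B_{2^iR}$, $0\le i<r$, around $x_1$ contains none of the sites, and it separates them into two nonempty groups. The cumulant is a polynomial in the moments that vanishes when they factorize over these groups. Equation~\eqref{eq:factor} thus gives the first part of Eq.~\eqref{eq:decay}. The second part is (R3) with $R=L/8$.

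By Eq.~\eqref{eq:decay}, the $r$th cumulant of $\langle v,\phi\rangle$ is at most $C\sum_x|v_x|^r$ in absolute value. All moments of $\langle v,\phi\rangle$ are therefore bounded for $|v|\le1$.

\paragraph{Proof of Proposition~\ref{prop:regular}(i).} We use the following standard facts for ferromagnetic $\phi^4$ models on finite graphs~\cite{SG,Preston,EMN}.
\begin{itemize}[leftmargin=2em]
\item At zero field, moments increase with the couplings (Griffiths).
\item The distribution increases stochastically with the external field (FKG).
\item In a nonnegative field, third cumulants are nonpositive (GHS).
\end{itemize}
For $\kappa<\kappa_c$, the Simon--Lieb inequality~\cite{SL,BFS} and the Griffiths inequality give $G^B(y,z)\le Ce^{-c|y-z|}$ for the two-point function of every box $B$ with zero boundary values.

For (R1), start from $\E[\phi_x^{2m-1}\partial_xS]=(2m-1)\E\phi_x^{2m-2}$. Translation invariance and H\"older's inequality give
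\[
4\lambda\,\E\phi_x^{2m+2}\le C\,\E\phi_x^{2m}+(2m-1)\E\phi_x^{2m-2},
\]
and Jensen's inequality then bounds $\E\phi_x^{2m+2}$.

For (R2), take $|v|=1$. The ratio $\partial_v^jp/p$ is a polynomial in $\partial_v^iS$, $1\le i\le4$. For $i\ge2$ these variables are bounded in every $L^m$, by (R1) and $\sum_x|v_x|^i\le1$. For $i=1$, the identity $\E(\partial_vS)^{2m}=(2m-1)\E[(\partial_vS)^{2m-2}\partial_v^2S]$ gives $\|\partial_vS\|_{2m}^2\le(2m-1)\|\partial_v^2S\|_m$.

For (R3), let $B=B_{2R}$, and let $\phi^\psi$ have the conditional law in $B$ given the exterior configuration $\psi$. By FKG we can couple $\phi^\psi$, $\phi^0$ and $\phi^{|\psi|}$ so that the first two lie below the third. Also $\E\phi_y^\psi\ge-\E\phi_y^{|\psi|}$ and $\E\phi_y^0=0$. By GHS, $s\mapsto\E\phi_y^{s|\psi|}$ is concave for $s\ge0$. Therefore
\[
\E|\phi_y^\psi-\phi_y^0|\le3\,\E\phi_y^{|\psi|}\le6\kappa\sum_{z\in B,\ z'\notin B,\ z\sim z'}G^B(y,z)\,|\psi_{z'}|.
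\]
For $y\in B_R$, the average over $\psi\sim p$ is at most $Ce^{-cR}$. Both fields then have bounded moments, $\phi^0$ by the Griffiths inequality. H\"older's inequality extends the bound to differences of monomials.

The conditional mean of a monomial is thus within $Ce^{-cR}$ in $L^1$ of its mean under $\phi^0$, which does not depend on $L$. It follows that the torus moments converge as $L\to\infty$, and that their limits $m_\infty$ satisfy (R3) with an exponential rate.

\paragraph{Proof of Proposition~\ref{prop:regular}(ii).} Each output variable is a Lipschitz function of the initial field and the noises within a fixed distance $r_0$. This gives (R1). White noise satisfies (R2), and by Jensen's inequality (R2) is preserved when an independent field is added. The last step therefore gives (R2).

For (R3), we may take $R>4r_0$. Condition on the initial field and the noises outside $B_{2R-r_0}$, which determine the output outside $B_{2R}$. The coupling above applies also to the initial Gaussian field. Using the same interior noises for both copies, it gives the exponential bound for monomials of the output in $B_R$. The tower property completes the proof. \qed

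\subsection{Conditional mean of the field}\label{app:mean}

From now on $1/L\le\Lambda\le\Lambda_0$, with $\Lambda_0$ sufficiently small. Let $\rho$ be the density of $X$ for a regular field $\mu$. For $v_1,\dots,v_j\in E$ define
\[
T_{v_1\cdots v_j}=(-1)^j\,\partial_{v_1}\cdots\partial_{v_j}\rho/\rho .
\]
We denote this symmetric $j$-linear form by $T^{(j)}$, so that $T^{(1)}=-\nabla\log\rho$. It is the conditional mean, given $X$, of the same expression for $\mu$. By (R2) and polarization,
\begin{equation}\label{eq:Tbound}
\|T_{v_1\cdots v_j}\|_{L^m(\rho)}\le C|v_1|\cdots|v_j|.
\end{equation}
In particular all weak derivatives of $\rho$ are integrable, so $\rho$ is smooth. It is positive because $\mu$ is. For sites $\by=(y_1,\dots,y_j)$ we write $T_\by=T_{Pe_{y_1}\cdots Pe_{y_j}}$, where $e_y$ is the unit vector at $y$. Note that $|Pe_y|^2=\eta$.

\begin{lemma}\label{lem:mean}
For a regular field and every $J$ and $m$,
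\begin{equation}\label{eq:mean}
\E[\phi_x|X]=\sum_{j=1}^J\frac1{j!}\sum_\by U_{j+1}(x,\by)\,T_\by+\mathcal R_x,\qquad
\|\mathcal R_x\|_{L^m(\rho)}\le C\eta^{J/(16m)}.
\end{equation}
For a Gaussian field, $\mathcal R_x=0$.
\end{lemma}

\begin{proof}
The Gaussian case is Gaussian integration by parts. In general, take
\[
R=\lceil\eta^{-1/(8d)}\rceil,\qquad B=B_{2^{J+1}R},\qquad\tau=\eta^{-1/2},
\]
with all cubes centered at $x$. Then $|B|\le C\eta^{-1/8}$, and the radius of $B$ is $O(L^{1/8})$. Define
\[
\mathcal E(F)=\E[\phi_xF]-\sum_{j=1}^J\frac1{j!}\sum_{\by\in B_R^j}U_{j+1}(x,\by)\,\E[\partial_{y_1}\cdots\partial_{y_j}F].
\]

\emph{Step 1: slowly varying functions.} Suppose that $|\partial_{y_1}\cdots\partial_{y_j}F|\le C\tau^{-j/2}$ for $0\le j\le J+1$ and all $y_i\in B$. We claim that
\begin{equation}\label{eq:weak}
|\mathcal E(F)|\le C\eta^{J/8}.
\end{equation}
Expand $F$ to degree $J$ in the variables $\phi_y$, $y\in B$, around zero. The derivatives of order $j\le J$ of the remainder are bounded by $C\tau^{-(J+1)/2}(\sum_{y\in B}|\phi_y|)^{J+1-j}$. By (R1) and Eq.~\eqref{eq:decay}, the remainder contributes at most $C(|B|\tau^{-1/2})^{J+1}\le C\eta^{J/8}$.

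The Taylor polynomial has $O(|B|^J)$ terms. Each is a monomial of degree at most $J$ times a bounded function of the sites outside $B$. One of the $J+1$ annuli $B_{2^{i+1}R}\setminus B_{2^iR}$, $0\le i\le J$, contains no site of the monomial. The term therefore has the form $QF'$, where $Q$ is a monomial in $B_{2^iR}$, the function $F'$ depends only on the sites outside $B_{2^{i+1}R}$, and $\|F'\|_2\le C$.

The derivatives in $\mathcal E$ act only on $Q$, so Eq.~\eqref{eq:factor} gives $\mathcal E(QF')=\mathcal E(Q)\,\E F'+O(R^{-N})$. If the sums over $\by$ were unrestricted, $\mathcal E(Q)$ would vanish by the moment--cumulant formula. Hence $\mathcal E(Q)=O(R^{-N})$ by Eq.~\eqref{eq:decay}. Taking $N$ large proves Eq.~\eqref{eq:weak}.

\emph{Step 2: arbitrary functions of $X$.} Let $\mathcal R'_x$ be the remainder in Eq.~\eqref{eq:mean} when the sums are restricted to $\by\in B_R^j$, and put $\Psi=\rho\,\mathcal R'_x$. Integration by parts gives $\mathcal E(f\circ P)=\int f\Psi$.

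Let $\zeta_B$ be white noise supported in $B$, and set $\mathcal S_\tau f(X)=\E f(X+\sqrt\tau P\zeta_B)$. This is a symmetric contraction semigroup on $L^1(E)$ with generator $\frac12\Delta_B$, where $\Delta_B=\sum_{y\in B}\partial_{Pe_y}^2$. For smooth $f$ with compact support and $|f|\le1$, the function $(\mathcal S_\tau f)\circ P$ satisfies the hypothesis of Step~1. Hence $\|\mathcal S_\tau\Psi\|_1\le C\eta^{J/8}$.

Every derivative of $\Psi$ along a vector $Pe_y$ gains a factor $\sqrt\eta$ in $L^1$. For the terms $\rho T_\by$ this is Eq.~\eqref{eq:Tbound}. The term $\rho\,\E[\phi_x|X]$ is the marginal of $\phi_x\mu$, and for it the claim follows from the Leibniz rule, (R1) and (R2). Since $1-\mathcal S_\tau=-\frac12\int_0^\tau du\,\mathcal S_u\Delta_B$, we obtain
\[
\|(1-\mathcal S_\tau)^J\Psi\|_1\le C(\tau|B|\eta)^J\le C\eta^{3J/8}.
\]
Expanding the power gives
\[
\|\Psi\|_1\le\|(1-\mathcal S_\tau)^J\Psi\|_1+2^J\|\mathcal S_\tau\Psi\|_1\le C\eta^{J/8}.
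\]
Restoring the omitted $\by$ costs $O(R^{-N})$, so $\E|\mathcal R_x|\le C\eta^{J/8}$. Finally, $\mathcal R_x$ is bounded in every $L^m(\rho)$, and $\E|\mathcal R_x|^m\le(\E|\mathcal R_x|)^{1/2}(\E|\mathcal R_x|^{2m-1})^{1/2}$.
\end{proof}

\subsection{Comparison of the scores}\label{app:score}

Here and in the first step of Appendix~\ref{app:limit}, $\theta$ may be any integer greater than $d$ such that all $\delta u_{r,s}$ of lower weight vanish. We define $A$ and $Y$ by Eqs.~\eqref{eq:A} and~\eqref{eq:Y}, now allowing them to be zero. We rescale both fields so that $\chi=1$, and put
\[
\beta=\Lambda^{(\theta-d)/2},\qquad\text{so that}\qquad n\beta^2\asymp V\Lambda^\theta.
\]

\paragraph{Interpolation.} For $t\ge0$, replace each field by $e^{-t}\phi+\sqrt{1-e^{-2t}}\,\zeta$, where $\zeta$ is independent white noise. The new fields are regular uniformly in $t$. For (R2), use whichever summand has coefficient at least $2^{-1/2}$. For (R3), first condition on both $\phi$ and $\zeta$ outside $B_{2R}$. The susceptibilities remain one, and $u_r^p-u_r^q$ is multiplied by $e^{-rt}$.

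Let $\rho_t$ and $\tilde\rho_t$ be the densities of $X$ obtained from $p$ and $q$, and let $\ell_t=\log(\rho_t/\tilde\rho_t)$. Let $\gamma$ be the standard Gaussian density on $E$. The forms of Appendix~\ref{app:mean} for these three densities are written $T$, $\tilde T$ and $H$. The $H^{(j)}$ are Hermite polynomials, with $H^{(1)}=X$. Let $Y_t$ be $Y$ with its term of order $r$ multiplied by $e^{-rt}$.

\paragraph{Norms.} Fix $0<a<1$, or $a=1$ if $q$ is Gaussian. Put $\omega=\rho_t^a\tilde\rho_t^{1-a}$, and write $\|\cdot\|$ for the norm of $L^2(\omega)$.

For $|v_i|\le1$, the functions $T_\bv$, $\tilde T_\bv$ and $H_\bv$ are bounded in every $L^m(\omega)$. For $a<1$ this follows from Eq.~\eqref{eq:Tbound} and the inequality
\begin{equation}\label{eq:holder}
\int|f|^m\omega\le\Big(\int|f|^{m/a}\rho_t\Big)^a,
\end{equation}
together with its analogue for $\tilde\rho_t$. The forms of a Gaussian density are polynomials in linear statistics, whose moments are bounded under both fields. This covers $H$ and the case $a=1$.

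A \emph{frame} is a family $v_x=\eta^{-1/2}\mathsf mPe_x$, indexed by the sites, where $\mathsf m$ is a real translation-invariant operator on $E$ of norm at most one. Frames satisfy
\begin{equation}\label{eq:frame}
|v_x|\le1,\qquad\frac1V\sum_x\langle v_x,w\rangle^2\le\frac{|w|^2}n\quad(w\in E).
\end{equation}
For a $j$-linear form $F$ depending on $X$, define
\[
\tn{F}^2=\sup\frac1V\sum_x\|F_{v_{1,x}\cdots v_{j,x}}\|^2,
\]
with the supremum over all choices of $j$ frames. For $j=1$ we identify $F$ with a vector in $E$, and then $\tn F^2=n^{-1}\int|F|^2\omega$.

\paragraph{Kernels.} For a kernel $W$ with $j+1$ arguments, let $W[F]$ be the projection onto $E$ of the field $x\mapsto\sum_\by W(x,\by)F_\by$. Let $W$ be translation invariant, and regard its Fourier transform as a function of the last $j$ momenta, all below the cutoff. We say that $W$ has \emph{size} $z$ if this function equals
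\[
\sum_\nu c_\nu\prod_{i=1}^j\mathsf m_i^\nu(k_{i+1}),\qquad\sum_\nu|c_\nu|\le z,
\]
where the $\mathsf m_i^\nu$ are multipliers of frames. Minkowski's inequality then gives
\begin{equation}\label{eq:kernel}
\tn{W[F]}\le z\,\eta^{(j-1)/2}\,\tn F .
\end{equation}
This holds with any measure in place of $\omega$.

Taking the multipliers $e^{ik\cdot y}$ shows that $W$ has size $\sum_\by|W(0,\by)|$. A fixed smooth Fourier transform with no Taylor terms of degree below $s$ has size $C\Lambda^s$. Indeed, near zero it is a finite sum of monomials of degree $s$ times smooth functions. After a smooth cutoff, these functions have absolutely convergent Fourier series. Each factor $ik_\mu/(2\Lambda)$ is the multiplier of a frame.

\begin{lemma}\label{lem:interp}
Let $F$ and $F'$ be any two of $T$, $\tilde T$ and $H$. For every $j$ and $0<\epsilon<1$,
\[
\tn{F^{(j)}-F'^{(j)}}\le C\,\tn{F^{(1)}-F'^{(1)}}^{1-\epsilon}.
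\]
\end{lemma}

\begin{proof}
Consider polynomials, of fixed degree and coefficients, in components of $T$, $\tilde T$ and $H$ along vectors of length at most one. They are bounded in every $L^m(\omega)$. For $|v|\le1$ this class is closed under $\partial_v$, because
\begin{equation}\label{eq:recursion}
F_{v\bv}=F_vF_\bv-\partial_vF_\bv .
\end{equation}
It also contains $\partial_v\log\sqrt\omega=-\frac12[aT_v+(1-a)\tilde T_v]$.

For $f$ and $h$ in the class, H\"older's inequality gives $\|hf\|\le C\|f\|^{1-\epsilon}$. By Plancherel's theorem and H\"older's inequality,
\[
\|\partial_v(f\sqrt\omega)\|_{L^2(dX)}\le\|f\|^{1-1/N}\,\|\partial_v^N(f\sqrt\omega)\|_{L^2(dX)}^{1/N}\le C\|f\|^{1-1/N}.
\]
Together these bounds give $\|\partial_vf\|\le C\|f\|^{1-\epsilon}$ for every $\epsilon$.

Subtract the recursions~\eqref{eq:recursion} for $F$ and $F'$. Induction on $j$, with a smaller $\epsilon$ at each step, yields
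\[
\|F_{v_1\cdots v_j}-F'_{v_1\cdots v_j}\|\le C\sum_i\|F_{v_i}-F'_{v_i}\|^{1-\epsilon}.
\]
Insert frames, square, average over $x$ and apply Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:score}
Uniformly in $t\ge0$, we have $\tn{\nabla Y_t}\le C\beta$ and $\tn{\nabla\ell_t-\nabla Y_t}\le C\beta\Lambda^{1/2}$.
\end{lemma}

\begin{proof}
Apply $P$ to Eq.~\eqref{eq:mean}, so that its left side becomes $X$. The Fourier transform of $U_{j+1}$ is supported on total momenta in $(2\pi/b)\Z^d$. For small $\Lambda$, a sum of at most $J+1$ momenta below the cutoff lies in this set only if it is zero. Hence $U_{j+1}[\,\cdot\,]=\bar U_{j+1}[\,\cdot\,]$. Since odd cumulants vanish,
\begin{equation}\label{eq:scoreeq}
X=G\,T^{(1)}+\sum_{j=3}^J\frac1{j!}\bar U_{j+1}[T^{(j)}]+P\mathcal R,
\end{equation}
where $G=1+O(\Lambda)$ is the covariance of $X$ in operator norm. The sampler satisfies the same equation with its own cumulants. By Lemma~\ref{lem:mean} and Eq.~\eqref{eq:holder}, we can fix $J\ge\theta$ so that both remainders are $O(\Lambda^\theta)$ in the norm $\tn\cdot$.

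By Eq.~\eqref{eq:kernel}, the sum in Eq.~\eqref{eq:scoreeq} has norm $O(\eta)$. Therefore
\begin{equation}\label{eq:rough}
\tn{T^{(1)}-X}\le C\Lambda,\qquad\tn{\tilde T^{(1)}-X}\le C\Lambda,
\end{equation}
and Lemma~\ref{lem:interp} gives $\tn{\tilde T^{(j)}-H^{(j)}}\le C\Lambda^{1/2}$.

Now subtract the two equations. We have $T^{(1)}-\tilde T^{(1)}=-\nabla\ell_t$. With $\delta\bar U$ the difference of the cumulants of the target and the sampler,
\begin{equation}\label{eq:difference}
G\,\nabla\ell_t=\sum_{j=1}^J\frac1{j!}\delta\bar U_{j+1}[\tilde T^{(j)}]
+\sum_{j=3}^J\frac1{j!}\bar U_{j+1}[T^{(j)}-\tilde T^{(j)}]+O(\Lambda^\theta).
\end{equation}
In the first sum, replacing the torus kernels by the infinite-volume ones changes them by kernels of size $O(L^{-N})=O(\Lambda^N)$. By Eq.~\eqref{eq:kernel}, a Taylor term or remainder of degree $s$ in the kernel of order $r=j+1$ contributes at most
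\[
C\Lambda^{s+(r-2)d/2}=C\beta\,\Lambda^{[(r-1)d+2s-\theta]/2}.
\]
Terms of weight below $\theta$ vanish, and those of weight above $\theta$ are $O(\beta\Lambda^{1/2})$. In the terms of weight $\theta$ we can replace $\tilde T^{(j)}$ by $H^{(j)}$ with an error of the same order. They then add up to $\nabla Y_t$, whose norm is at most $C\beta$.

Put $z=\tn{\nabla\ell_t}$. By Eq.~\eqref{eq:kernel} and Lemma~\ref{lem:interp}, the second sum in Eq.~\eqref{eq:difference} is at most
\[
C\Lambda z^{1-1/\theta}\le C\Lambda^{1/2}\max(z,\beta),
\]
where we used $\beta^{-1/\theta}\le\Lambda^{-1/2}$. Hence $z\le C\beta+C\Lambda^{1/2}z$, and so $z\le C\beta$ for small $\Lambda$. Inserting this bound into Eq.~\eqref{eq:difference} proves the lemma.
\end{proof}

Let $\sigma_r^2$ be the variance under $\gamma$ of the term of order $r$ in $Y$. Orthogonality of Wick polynomials gives
\begin{equation}\label{eq:I}
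\sigma_r^2=\frac{V^{2-r}}{r!}\sum_{\substack{k_1+\dots+k_r=0\\ \kh_i\le\Lambda}}|\delta u_{r,s}(\bk)|^2,\qquad
I(t):=\E_\gamma|\nabla Y_t|^2=\sum_rre^{-2rt}\sigma_r^2 .
\end{equation}
As $\Lambda\to0$ and $L\Lambda\to\infty$, the momentum sums become Riemann sums for Eq.~\eqref{eq:A}, and
\begin{equation}\label{eq:intI}
2\int_0^\infty dt\,I(t)=\sum_r\sigma_r^2=[A+o(1)]\,V\Lambda^\theta .
\end{equation}

\begin{lemma}\label{lem:conc}
If $X$ has density $\rho_t$ or $\tilde\rho_t$, it can be coupled to $Z\sim\gamma$ so that
\[
\E|\nabla Y_t(X)-\nabla Y_t(Z)|^2\le Cn\beta^2\Lambda .
\]
Moreover, $\E_\gamma\big(|\nabla Y_t|-\sqrt{I(t)}\big)^2\le C\beta^2V^\epsilon$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
The first bound in Eq.~\eqref{eq:rough} uses only the equation of the target, so it also holds with $\omega$ replaced by $\rho_t$. It then says that $\int\rho_t|\nabla\log(\rho_t/\gamma)|^2\le Cn\Lambda^2$. The inequalities of Talagrand and Gross~\cite{Talagrand,Gross} state that
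\[
W_2^2(\rho_t,\gamma)\le2\KL(\rho_t\|\gamma)\le\int\rho_t\,|\nabla\log(\rho_t/\gamma)|^2,
\]
where $W_2$ is the quadratic Wasserstein distance. There is thus a coupling with $\E|X-Z|^2\le Cn\Lambda^2$. The same argument applies to $\tilde\rho_t$.

For $|v_i|\le1$, the Cauchy--Schwarz inequality and the moment bounds give
\[
\E|H_\bv(X)-H_\bv(Z)|^2\le C\sum_i\big(\E\langle v_i,X-Z\rangle^2\big)^{1/2}.
\]
By Eq.~\eqref{eq:frame}, the average of this quantity over the sites of any frames is at most $C\Lambda$. Equation~\eqref{eq:kernel}, applied to the coupling, proves the first claim.

The kernels of $Y$ are polynomials in the momenta, so $\nabla Y_t$ involves a fixed number of frames. We have $\partial_wH_\bv=\sum_i\langle v_i,w\rangle H_{\bv\setminus v_i}$. By Eq.~\eqref{eq:frame}, the operator norm of $\nabla^2Y_t$ is therefore at most $C\beta$ times the maximum of $O(V)$ variables $|H_{\bv\setminus v_i}|$. These variables have bounded moments of all orders, so the Gaussian Poincar\'e inequality gives $\Var_\gamma|\nabla Y_t|\le C\beta^2V^\epsilon$. Finally, $\E(f-\sqrt{\E f^2})^2\le2\Var f$ for every $f\ge0$.
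\end{proof}

\subsection{Limit law of the log weight}\label{app:limit}

\paragraph{The crossover.} Suppose that $V\Lambda^\theta$ has a finite positive limit, and let $\sigma^2=\lim AV\Lambda^\theta$. Then $L\Lambda\to\infty$, $n\beta^2\asymp1$ and $I(t)\le C$. For $0<a<1$ define $h_a(t)=\int\omega\le1$.

Both densities solve $\partial_t\rho=\Delta\rho+\nabla\cdot(X\rho)$. It follows that
\[
\partial_t\omega=\Delta\omega+\nabla\cdot(X\omega)+a(1-a)|\nabla\ell_t|^2\omega .
\]
All terms are integrable by the moment bounds above, so $h_a'(t)=a(1-a)\int|\nabla\ell_t|^2\omega$.

Apply Lemma~\ref{lem:score}, and Lemma~\ref{lem:conc} with $\epsilon=1/(2\theta)$. Since $\omega\le\rho_t+\tilde\rho_t$ and $\beta^2\le\Lambda$, they give
\[
\int\big(|\nabla\ell_t|-\sqrt{I(t)}\big)^2\omega\le C\Lambda^{1/2}.
\]
Consequently
\begin{equation}\label{eq:ode}
h_a'(t)=a(1-a)I(t)\,h_a(t)+O(\Lambda^{1/4}).
\end{equation}
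The densities $\rho_t$ and $\gamma$ are mixtures of $\mathcal N(e^{-t}X,1-e^{-2t})$ over $X\sim\rho_0$ and $X\sim\gamma$, respectively. Joint convexity of the relative entropy gives
\begin{equation}\label{eq:late}
\KL(\rho_t\|\gamma)\le Cne^{-2t}\qquad(t\ge1),
\end{equation}
and the same holds for $\tilde\rho_t$. By Pinsker's inequality, $h_a(\log V)\to1$. Integrating Eq.~\eqref{eq:ode} over $[0,\log V]$ and using Eq.~\eqref{eq:intI}, we find
\[
\E_qe^{a\ell}=h_a(0)\to e^{-a(1-a)\sigma^2/2}\qquad(0<a<1).
\]

The limit is the moment generating function of $\nu=\mathcal N(-\sigma^2/2,\sigma^2)$. Let $\nu_L$ be the law of $\ell$ under $q$. By the continuity theorem for moment generating functions, $e^{\ell/2}\nu_L\to e^{\ell/2}\nu$ weakly. Hence $\nu_L\to\nu$ and $e^\ell\nu_L\to e^\ell\nu=\mathcal N(\sigma^2/2,\sigma^2)$ vaguely. Both limits are probability measures, so the convergence is weak. Since $e^\ell\nu_L$ is the law of $\ell$ under $p$, this proves the two limit laws.

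Equation~\eqref{eq:crossover} follows by evaluating the bounded continuous expectations $\alpha=\E\min[1,e^{\ell(X')-\ell(X)}]$ and $\TV=\E_q(1-e^\ell)_+$ in the limit.

\paragraph{Completion of the proof of Proposition~\ref{prop:main}.} The preceding step proves (i) for $0<\sigma<\infty$. The cases $\sigma=0$ and $\sigma=\infty$ follow from monotonicity in $\Lambda$, by comparison with cutoffs for which $\sigma$ is arbitrarily small or large. For (iii), apply the preceding step with any integer greater than $\max(d,d/\epsilon)$ in place of $\theta$, so that $A=0$, and use monotonicity again.

For (ii), keep a fixed number $n_0$ of lowest modes. By Eq.~\eqref{eq:decay}, their cumulants of order $r\ge4$ are $O(V^{1-r/2})$. Their laws under $p$ and $q$ therefore converge to product Gaussians with different variances. Total variation is lower semicontinuous under weak convergence, so Eq.~\eqref{eq:alpha} and monotonicity give $\limsup\alpha\le e^{-cn_0}$. Now let $n_0\to\infty$. \qed

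\paragraph{Proof of Proposition~\ref{prop:ratio}.} The Poincar\'e inequality passes to the marginal $p_\Lambda$. Let $\varphi$ equal one on $[-1,1]$, vanish outside $[-2,2]$, and be linear in between. For fixed $K\ge1$ and real $u$, put $f=\varphi(\ell/K)\,e^{iu(\ell-Y)}$.

Take $a=1/2$ and $t=0$. On the support of $f$ we have $p_\Lambda\le e^K\omega$. Lemmas~\ref{lem:score} and~\ref{lem:conc} then give
\[
\E_p|\nabla f|^2\le2K^{-2}\,\E_p|\nabla Y|^2+(2+u^2)e^K\int|\nabla\ell-\nabla Y|^2\omega\le CK^{-2}+o(1),
\]
with $C$ independent of $K$. The same bound holds for $\Var_pf$. Moreover, $\E_p|f-e^{iu(\ell-Y)}|^2\le p(|\ell|>K)$, and $\ell$ is tight.

Letting $L\to\infty$ and then $K\to\infty$ shows that $|\E_pe^{iu(\ell-Y)}|\to1$ for every $u$. The difference of two independent copies of $\ell-Y$ therefore tends to zero in probability. So does $\ell-Y-c_L$, with $c_L$ a median. The conclusion transfers to $q$, because $q(\mathcal A)\le e^Kp(\mathcal A)+q(\ell<-K)$ for every event $\mathcal A$ determined by $X$. \qed

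\subsection{Gaussian and linear samplers}\label{app:samplers}

\paragraph{Sign of $g$.} Lebowitz's inequality~\cite{Lebowitz,SG} states that $U_4\le0$ for all arguments. It suffices to show that $U_4(0,0,0,0)=m_4-3m_2^2$ stays below a negative constant, where $m_j=\E\phi_0^j$.

Write the density of $s=\phi_0$ as $e^{-\mathcal U(s)}$. Up to a constant, $\mathcal U$ is the single-site potential minus $\log\langle e^{2\kappa s\sum_{y\sim0}\phi_y}\rangle$, with the average taken in the model with site $0$ removed. By GHS, the derivative of this logarithm is concave for $s\ge0$, and it vanishes at $s=0$. Hence $\mathcal U'(s)/s-4\lambda s^2$ is nondecreasing in $|s|$.

This function therefore has nonnegative covariance with $s^2$ under the probability density $s^2e^{-\mathcal U}/m_2$. With $\E[s\,\mathcal U']=1$ and $\E[s^3\mathcal U']=3m_2$, this reads
\[
3m_2^2-m_4\ge4\lambda(m_2m_6-m_4^2)=4\lambda m_2\min_c\E(s^3-cs)^2 .
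\]
By (R2) the density of $s$ is bounded uniformly in $L$. The set where a monic cubic is smaller than $\epsilon$ in absolute value has length at most $6\epsilon^{1/3}$. The right side is thus bounded below by a positive constant, and $g<0$.

\paragraph{Proof of Proposition~\ref{prop:gauss}.} The Gaussian field with the covariance of $p$ is regular. It has $\theta=3d$, and the only nonzero term of this weight is $\delta u_{4,0}=u_4^p(0)$. As $n\to\infty$ and $n/V\to0$, the number of quadruples of momenta below the cutoff that sum to zero is $[c_d+o(1)]n^3$. Hence
\[
\sigma_4^2=\Big[\frac{c_d\,g^2}{24}+o(1)\Big]\frac{n^3}{V^2},
\]
and (i) follows from Proposition~\ref{prop:main} and Eq.~\eqref{eq:intI}.

For (ii), take $a=1$. De Bruijn's identity, Lemma~\ref{lem:score} and the first part of Lemma~\ref{lem:conc} give
\[
-\frac d{dt}\KL(\rho_t\|\tilde\rho_t)=\int\rho_t|\nabla\ell_t|^2=4e^{-8t}\sigma_4^2+O(n\eta^2\Lambda^{1/2}).
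\]
Integrate up to $t_1=2d\log(1/\Lambda)$; the accumulated error is $o(n\eta^2)$. The density $\tilde\rho_t$ is the Gaussian with the covariance of $\rho_t$, so Eq.~\eqref{eq:late} gives
\[
\KL(\rho_{t_1}\|\tilde\rho_{t_1})\le\KL(\rho_{t_1}\|\gamma)\le Cn\eta^4 .
\]
Thus $\KL(p_\Lambda\|q_\Lambda)=\sigma_4^2/2+o(n\eta^2)$, which is Eq.~\eqref{eq:KL}. \qed

\paragraph{Proof of Proposition~\ref{prop:linear}.} Fix an integer $\theta_0>\max(d,d/\epsilon)$ and an even integer $r_0\ge\max(4,\theta_0)$. We will match $u_r^p$ through degree $\theta_0$ for every $r\le r_0$.

For even $4\le r\le r_0$, choose a finitely supported real function on $(\Z^d)^r$ that has the same moments through degree $\theta_0$ as $\mathbf 1_{x_1=0}\bar U_r^\infty(x_1,\dots,x_r)$. This is possible because the monomials of bounded degree are linearly independent on a large cube. Let $W_r$ be its symmetrization. Since $u_r^p$ is symmetric, the Fourier transform of $W_r$ agrees with $u_r^p$ through degree $\theta_0$ on the hyperplane $\sum_ik_i=0$.

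By polarization, there is one finite list of finitely supported real filters $a_1,\dots,a_{i_0}$ such that
\[
W_r=\sum_ic_{i,r}\,a_i^{\otimes r}\qquad(r=4,6,\dots,r_0)
\]
with real coefficients. Write $\hat a_i(k)=\sum_xa_i(x)e^{-ik\cdot x}$. Rescaling the filters and the coefficients, we may assume that $\sum_i\hat a_i(0)^2\le\chi/2$.

We want sources $z_{i,y}$ with variance $b^d$ and $r$th cumulant $b^dc_{i,r}$. Their standardized cumulants $b^{d(1-r/2)}c_{i,r}$ tend to zero as $b\to\infty$. For a sufficiently large fixed $b$, the Hankel matrix of the required standardized moments through order $r_0$ is close to the Gaussian one, and so it is positive definite. A distribution with finitely many atoms then has these moments~\cite{Akhiezer}. Symmetrizing it leaves the even moments unchanged.

For the sampler~\eqref{eq:linear}, independence now gives
\[
u_r^q(\bk)=\sum_ic_{i,r}\prod_{j=1}^r\hat a_i(k_j)\quad(r=4,6,\dots,r_0),\qquad
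u_2^q(k)=\frac\chi4+|\hat a_0(k)|^2+\sum_{i\ge1}|\hat a_i(k)|^2 .
\]
The first expression is the Fourier transform of $W_r$. The function $u_2^p-\chi/4-\sum_{i\ge1}|\hat a_i|^2$ is smooth, even and positive at zero. Choose $\hat a_0$ to be a real even trigonometric polynomial that agrees with its square root through degree $\theta_0$. Then the propagator is matched as well, and $\theta\ge\theta_0$.

The sampler has bounded moments, a finite range of dependence and an independent white-noise summand, so it is regular. For $n\le V^{1-\epsilon}$ we have $V\Lambda^{\theta_0}\to0$. Part (i) or (iii) of Proposition~\ref{prop:main} completes the proof. \qed

\end{document}
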